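# Rigidity of Chainwise Convex and Bi-elastic Neighbourhood Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wallner generalized convex and bi-elastic distortions of an interval probability by imposing their defining inequalities only along chains of events. We ask how far this leads away from distortions. If the central distribution is atomless and either coherent or 2-monotone, every chainwise convex neighbourhood turns out to be a convex distortion. Monotonicity and continuity of the centre do not suffice for this. For 2-monotone centres with small atoms we find the optimal order of the deviation. The chainwise bi-elastic model really is larger, but by a limited amount. Around an atomless centre, the losses of lower probability on two events of central lower probability 1/2 differ at most by the factor $e^2$ if the centre is precise or 2-monotone, and at most by the factor 8 if it is coherent. Both constants are optimal.

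**Keywords**

interval probability, neighbourhood models, distorted probability, pseudo-capacity, bi-elastic functions, martingales

## 1 Introduction

Let $L_0$ be the lower bound of a precise or interval-valued *central distribution*. The usual way to build a neighbourhood of it is to take a *distortion function*, i.e. some $f\colon[0;1]\to[0;1]$ with $f(0)=0$ and $f(1)=1$, and to put

$$L=f\circ L_0. \tag{1}$$

A precise centre and a convex $f$ give the pseudo-capacities of Buja [2]. Wallner [8] showed that (1) preserves coherence as soon as $f$ is *bi-elastic*, which means that $f(x)/x$ and $(1-f(x))/(1-x)$ are both increasing. For precise centres, related star-shapedness conditions are studied in [6] and [1].

The main step of [8] goes beyond (1). Convexity and bi-elasticity are inequalities between the values of $L$ and $L_0$ at two or three events, and Wallner demands them only when these events are nested. He proves that the resulting *third class* of models still preserves 2-monotonicity and coherence respectively. Its definition says nothing about two events neither of which contains the other, so the class looks much richer than (1). But [8] gives no example separating the two, and we know of no later comparison. Hence our question: *how much more general than a distortion is a model of the third class?*

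The answer differs for the two halves of the class.

- *The convex model collapses.* Around an atomless centre which is coherent or 2-monotone, it consists of the convex distortions only (Theorem 1). If a 2-monotone centre has atoms of size at most $\delta$, the deviation from a convex distortion at an event $A$ is at most $2\sqrt{\delta/(1-L_0(A))}$, and this order is attained (Theorem 2, Example 1).
- *The collapse is not a matter of continuity.* It fails for a monotone, continuous, atomless centre which avoids sure loss (Theorem 4).
- *The bi-elastic model does not collapse, but it stays close.* For atomless centres we bound the ratio of the values of $L_0-L$ at two events with the same $L_0$. The optimal constants are $e^2$ for precise and for 2-monotone centres and $8$ for coherent ones; for interval-valued centres a further factor enters when $L_0<1/2$ (Theorems 5 and 6).

The closest earlier work comes from the theory of risk measures. For a precise centre, Wallner's convexity condition is an instance of *dilatation monotonicity*, the requirement that conditional expectations do not decrease the Choquet integral. On atomless probability spaces, dilatation monotone risk measures are law invariant; see Grigoriev and Leitner [5] for the comonotonic additive coherent case and Cherny and Grigoriev [3] for convex risk measures. The precise case of Theorem 1 should be regarded as a variant of these results, and the idea of exchanging two sets in many small portions is theirs. An interval-valued centre provides no conditional expectations of this kind. We replace them by a random walk on events along which $L_0$ is a martingale, and use coherence to keep its variance small.

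Section 2 fixes the language. Section 3 states the results on the convex model, whose proofs are postponed to Section 4. Section 5 contains the counterexample, Section 6 treats the bi-elastic model, and Section 7 lists what remains open.

## 2 Basic Definitions

We use Weichselberger's terminology [9], as adapted in [8], but name each field by its lower bound. Let $(\Omega;\mathcal A)$ be a measurable space. A *K-function* is a classical probability on it. We write $t_+=\max(t,0)$.

**Definition 1** A *lower bound* is a function $L\colon\mathcal A\to[0;1]$ with $L(\emptyset)=0$ and $L(\Omega)=1$. Its conjugate is $U(.)=1-L(\neg.)$. Its *structure* $\mathcal M(L)$ is the set of K-functions $p\ge L$, or equivalently $p\le U$. We call $L$

1. an *R-field*, if $\mathcal M(L)\neq\emptyset$,
2. an *F-field*, if moreover $L(A)=\inf_{p\in\mathcal M(L)}p(A)$ for all $A$,
3. a *CA-field*, if $L(A)+L(B)\le L(A\cup B)+L(A\cap B)$ for all $A,B$. □

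These notions correspond to avoiding sure loss, coherence and 2-monotonicity (cf. [7]). Throughout, "coherent" refers to F-fields.

**Definition 2** Let $L_0$ and $L$ be lower bounds such that $L_0(A)=1$ implies $L(A)=1$. Then $L$ is called

1. a *chainwise convex neighbourhood* of $L_0$, if for all $A\subseteq B\subseteq C$
$$(L(B)-L(A))\,(L_0(C)-L_0(B))\le(L_0(B)-L_0(A))\,(L(C)-L(B)), \tag{2}$$
2. a *chainwise bi-elastic neighbourhood* of $L_0$, if for all $A\subseteq B$
$$L(A)L_0(B)\le L_0(A)L(B)\quad\text{and}\quad U_0(A)U(B)\le U(A)U_0(B). \tag{3}$$ □

These are conditions (15)–(18) of [8]. We use the following consequence of Theorem 3 there. If $L_0$ is an F-field or a CA-field and $L$ is a chainwise convex neighbourhood of it, then $L$ is a field of the same kind, hence monotone, and

$$A\subseteq B\ \wedge\ L_0(A)=L_0(B)\ \Longrightarrow\ L(A)=L(B). \tag{4}$$

**Definition 3** A *$\delta$-partition* of an event is a finite partition of it into events $E$, the *cells*, with $U_0(E)\le\delta$. We call $L_0$ *atomless* if $\Omega$ has a $\delta$-partition for every $\delta>0$. □

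For a K-function this is the usual notion. The lower envelope of finitely many atomless K-functions is atomless, and so is $f\circ p$ if $p$ is atomless and $f$ is continuous at 1. An $\varepsilon$-contamination is not. If $L_0$ is monotone, a $\delta$-partition of $\Omega$ induces one of every event.

**Corollary 1** *Let $L_0$ be an F-field or a CA-field. Then $L_0$ is monotone, and:*

1. *$L_0(C\cup E)-L_0(C)\le U_0(E)$ for disjoint $C,E$.*
2. *In the F-case, $\sum_{i=1}^j(L_0(C\cup E_i)-L_0(C))\le1$ for pairwise disjoint $C,E_1,\dots,E_j$.*
3. *In the CA-case, $L_0(C\cup E)-L_0(C)\le L_0(C'\cup E)-L_0(C')$ if $C\subseteq C'\subseteq\neg E$.*
4. *If $L$ is a chainwise convex neighbourhood of $L_0$, $L_0(B)<1$, and $Z\subseteq B$ or $Z\supseteq B$, then*
$$L(Z)\le L(B)+\frac{(L_0(Z)-L_0(B))_+}{U_0(\neg B)}. \tag{5}$$ □

**Proof.** Monotonicity is immediate. In the F-case choose $p\in\mathcal M(L_0)$ with $p(C)\le L_0(C)+\varepsilon$. Then $L_0(C\cup E)-L_0(C)\le p(E)+\varepsilon$ for all $E$, which gives 1.) and 2.). Statement 3.) is 2-monotonicity for $C\cup E$ and $C'$, and $C'=\neg E$ gives 1.) in the CA-case. For 4.) use the monotonicity of $L$ if $Z\subseteq B$. Otherwise (2) for $B\subseteq Z\subseteq\Omega$ can be rewritten as $(L(Z)-L(B))(1-L_0(B))\le(L_0(Z)-L_0(B))(1-L(B))$. □

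## 3 Convex Neighbourhood Models

The implication (4) concerns nested events only. In the absence of atoms this restriction disappears.

**Theorem 1** ***(Rigidity)*** *Let $L_0$ be an atomless F-field or an atomless CA-field. Then $L$ is a chainwise convex neighbourhood of $L_0$ iff $L=f\circ L_0$ for some convex distortion function $f$.* □

If atoms are present but small, the conclusion survives approximately.

**Theorem 2** ***(Approximate rigidity)*** *Let $L_0$ be an F-field or a CA-field, let $0<\delta\le1$, and suppose that $\Omega$ has a $\delta$-partition into $n$ cells. For every chainwise convex neighbourhood $L$ there is a convex distortion function $f$ such that, for all $A$ with $L_0(A)<1$:*

1. *If $L_0$ is a CA-field, then $|L(A)-f(L_0(A))|\le2\sqrt{\delta/U_0(\neg A)}$.*
2. *If $L_0$ is an F-field, then $|L(A)-f(L_0(A))|\le2\sqrt{\delta(1+\ln n)}\,\big/\,U_0(\neg A)$.* □

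Both theorems are derived from Theorem 3 below. First we show that 1.) has the right order, even for a precise centre. The calculation is that of Banach's matchbox problem (see [4]).

**Example 1** Let $L_0$ be the uniform probability on $n$ points, so $\delta=1/n$. Fix $1\le m\le n/2$ and an event $B$ with $|\neg B|=m$. Let $T_j$ be the number of tails before the $j$-th head in fair coin tossing, with $T_0=0$. Put

$$W(i,j)=\mathbb E(i-T_j)_+,\qquad \pi(i,j)=\mathbb P(T_j<i),\qquad L(C)=\tfrac1m\,W(|C\setminus B|,|B\setminus C|).$$

Then $L$ is a lower bound. For $i\ge1$ we have $W(i,j)-W(i-1,j)=\pi(i,j)$. For $j\ge1$ we have $W(i,j-1)-W(i,j)=\pi(i,j)$: this is trivial for $i=0$, and otherwise conditioning on the first toss gives $2W(i,j)=W(i-1,j)+W(i,j-1)$.

Adding a point to $C$ raises $i$ or lowers $j$. In both cases $\pi$ does not decrease, and the increment of $W$ lies between the old and the new value of $\pi$. So the increments of $L$ increase along every maximal chain, and (2) holds.

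Now choose $A$ with $|\neg A|=m$ and $\neg A\subseteq B$. The numbers $w_r=\mathbb P(T_m=r)=\binom{m+r-1}{r}2^{-m-r}$ satisfy $(m-r)w_r=2(r+1)w_{r+1}-2rw_r$. Summing over $r<m$ gives $W(m,m)=2mw_m$. Hence $L_0(A)=L_0(B)$, while

$$L(B)=0,\qquad L(A)=\binom{2m}{m}4^{-m}\ge\frac1{2\sqrt m}.$$

Every function of $L_0$ therefore misses $L$, at $A$ or at $B$, by at least $\frac14\sqrt{\delta/U_0(\neg A)}$. □

## 4 A Random Walk between Two Events

The next theorem compares two arbitrary events. The two parts of their symmetric difference may be partitioned with different precision, which is essential in the F-case.

**Theorem 3** ***(Comparison of two events)*** *Let $L_0$ be an F-field or a CA-field, $L$ a chainwise convex neighbourhood, and $L_0(B)<1$. Suppose that $B\setminus A$ has a $\delta$-partition into at most $n$ cells, where $n\ge1$, and that $A\setminus B$ has a $\delta'$-partition. Then*

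$$L(A)\le L(B)+\frac{(L_0(A)-L_0(B))_++\frac12\sqrt V}{U_0(\neg B)}, \tag{6}$$

*where*

1. *$V=(\delta+\delta')\,U_0(\neg A)$, if $L_0$ is a CA-field,*
2. *$V=2\delta+\delta'(1+\ln n)$, if $L_0$ is an F-field.* □

**Proof.** We define a random walk on events which starts at $A$, removes cells of $A\setminus B$ and adds cells of $B\setminus A$. It stops when the current event $C$ is a subset or a superset of $B$.

Before that, some cell $D$ of $A\setminus B$ is still contained in $C$ and some cell $E$ of $B\setminus A$ is still missing. We take the first such $D$ in a fixed order; the choice of $E$ is specified below. Put

$$a=L_0(C)-L_0(C\setminus D),\qquad b=L_0(C\cup E)-L_0(C).$$

By Corollary 1, $0\le a\le\delta'$ and $0\le b\le\delta$. The walk steps *up* to $C\cup E$ with probability $a/(a+b)$, and *down* to $C\setminus D$ with probability $b/(a+b)$. If $a=b=0$, it steps up. Every step uses a cell, so after a bounded number of steps the walk stops at some random event $Z$.

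The expected change of $L_0$ in a step is zero. The expected change of $L$ is non-negative: this is (2) for $C\setminus D\subseteq C\subseteq C\cup E$ if $a+b>0$, and (4) otherwise. Hence

$$\mathbb E\,L_0(Z)=L_0(A),\qquad \mathbb E\,L(Z)\ge L(A).$$

The conditional variance of a step of $L_0$ is $ab$. This is also the conditional expectation of the variable which equals $(a+b)b$ if the step goes up and $0$ otherwise. Martingale increments are uncorrelated, so

$$\operatorname{Var}L_0(Z)=\mathbb E\sum_{\text{steps up}}(a+b)\,b. \tag{7}$$

We show that the sum in (7) never exceeds $V$.

In the CA-case we add the cells in a fixed order $E_1,E_2,\dots$. When $E_i$ is added, $C\subseteq A\cup E_1\cup\dots\cup E_{i-1}$. By Corollary 1, 3.),

$$b\le L_0(A\cup E_1\cup\dots\cup E_i)-L_0(A\cup E_1\cup\dots\cup E_{i-1}).$$

Thus the steps up have total size at most $L_0(A\cup B)-L_0(A)\le U_0(\neg A)$, and $a+b\le\delta+\delta'$ gives the claim.

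In the F-case we let $E$ be a missing cell for which $b$ is least. If $j$ cells are missing, Corollary 1, 2.), gives $b\le\min(\delta,1/j)$. Each $j$ belongs to at most one step up. So the sum in (7) is at most

$$\sum_{j\ge1}\min(\delta,1/j)^2+\delta'\sum_{j\le n}\frac1j\ \le\ \int_0^\infty\min(\delta,1/t)^2\,dt+\delta'(1+\ln n)=V.$$

Finally, $\mathbb E(L_0(Z)-L_0(A))_+=\frac12\mathbb E|L_0(Z)-L_0(A)|\le\frac12\sqrt V$. Taking expectations in (5) yields (6). □

For the two postponed proofs we need a reference function. Given a $\delta$-partition of $\Omega$, let $\emptyset=G_0\subseteq\dots\subseteq G_n=\Omega$ be the successive unions of its cells, and let $f_\delta$ be the polygon through the points $(L_0(G_i),L(G_i))$. By (4) and (2), $f_\delta$ is a well-defined convex distortion function. By Corollary 1, 1.), neighbouring abscissae differ by at most $\delta$.

**Proof of Theorem 1.** A convex distortion obviously satisfies Definition 2. Conversely, let $L$ be chainwise convex. In Theorem 3, first fix $\delta$ and the partition of $B\setminus A$, and let $\delta'\to0$. Then let $\delta\to0$. We obtain

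$$L(A)\le L(B)+\frac{(L_0(A)-L_0(B))_+}{U_0(\neg B)}\qquad\text{for all }A,B\text{ with }L_0(B)<1.$$

Since also $L_0(A)=1$ implies $L(A)=1$, we have $L=f\circ L_0$ for an increasing function $f$ on the range of $L_0$. This function is Lipschitz below every $t<1$, and the range is dense in $[0;1]$. So $f$ extends continuously to $[0;1[$, and $f(1)=1$. The polygons $f_\delta$ interpolate $f$ at nodes at most $\delta$ apart, hence converge to $f$ pointwise as $\delta\to0$. Therefore $f$ is convex. □

**Proof of Theorem 2.** Take $f=f_\delta$. Let $x=L_0(A)<1$, and let $G$ be the last $G_i$ with $y:=L_0(G)\le x$. Then $x-y\le\delta$, and convexity gives

$$0\le f(x)-L(G)\le\frac{x-y}{1-y}\le\frac\delta{1-x}.$$

Apply Theorem 3 with $\delta'=\delta$ to the pairs $(A,G)$ and $(G,A)$. If $V$ is the larger of the two values occurring there, we get

$$|L(A)-f(x)|\le\frac{\delta+\frac12\sqrt V}{1-x}.$$

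In the CA-case we may assume $\delta\le1-x$, since the claim is trivial otherwise. Then $V=2\delta(1-y)\le4\delta(1-x)$, and 1.) follows. In the F-case $V=\delta(3+\ln n)\le4\delta(1+\ln n)$, and 2.) follows. □

## 5 A Central Distribution without Rigidity

The walk of Section 4 has small steps whenever $L_0$ is uniformly continuous. One might therefore expect that coherence is only a convenience in Theorem 1. This is not so. The example below is in the spirit of Whitney's function which is not constant on a connected set of critical points [10], and is built from a Riesz product.

**Theorem 4** ***(Failure of rigidity for R-fields)*** *Let $p$ be Lebesgue measure on the Borel sets of $\Omega=[0;1]$. There is a monotone lower bound $L_0\le p$ such that*

1. *$\sup_C\,(L_0(C\cup E)-L_0(C))\to0$ as $p(E)\to0$, so that $L_0$ is an atomless R-field,*
2. *some chainwise convex neighbourhood of $L_0$ is not a function of $L_0$.* □

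**Proof.** *Step 1: an auxiliary function.* Let $h\colon\mathbb R\to[0;2]$ be smooth and 1-periodic, with mean 1, and zero on a non-empty open interval $I$. For $(\xi,y)\in[0;1]^2$ and $k\ge0$ put

$$F_k(\xi,y)=\int_0^y\prod_{j=1}^k h(N_jt+j\xi)\,dt,$$

where the integers $N_j$ are chosen successively as follows. The difference $F_k-F_{k-1}$ and its first two $\xi$-derivatives are finite sums of integrals $\int_0^y u(\xi,t)\,v(N_kt+k\xi)\,dt$. Here $u,v$ are smooth and independent of $N_k$, and $v$ is periodic with mean 0. Integration by parts shows that these integrals are $O(1/N_k)$, uniformly in $(\xi,y)$. We choose $N_k$ so large that all three functions are at most $4^{-k-2}$ in absolute value.

The limit $F=\lim F_k$ is non-negative, has two uniformly bounded $\xi$-derivatives, and satisfies $|F(\xi,y)-y|\le1/48$. Since $F_k$ is $2^k$-Lipschitz in $y$, we have $|F(\xi,y')-F(\xi,y)|\le2^k|y'-y|+4^{-k}$ for every $k$. Taking $k$ with $8^{-k-1}<|y'-y|\le8^{-k}$ gives

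$$|F(\xi,y')-F(\xi,y)|\le8\,|y'-y|^{2/3}. \tag{8}$$

Let $\Gamma$ be the closed set of those $(\xi,y)\in[0;1]^2$ with $N_jy+j\xi\notin I+\mathbb Z$ for all $j$. Near a point outside $\Gamma$, one factor of the product vanishes for all large $k$. So $F(\xi,.)$ is constant on every interval $J$ for which $\{\xi\}\times J$ misses $\Gamma$. In particular, $\Gamma\ne\emptyset$. For each fixed $y$, the $\xi$ with $(\xi,y)\notin\Gamma$ are dense in $[0;1]$.

*Step 2: the centre.* Let $\mu(\xi,y)=\min\big(\operatorname{dist}((\xi,y),\Gamma),\frac12\big)^2$. This function is at most $1/4$ and is 1-Lipschitz. Put

$$X(\xi,y)=\tfrac12+\int_0^\xi\mu(s,y)\,ds\qquad(0\le\xi\le\tfrac12),$$

and extend $X(.,y)$ affinely to $[\frac12;1]$ with $X(1,y)=1$. Then $X$ is continuous, strictly increasing in $\xi$ and $\frac12$-Lipschitz in $y$, and $X(\xi,y)\ge\xi$.

An event $C$ has the coordinates $x=p(C)$ and $y=p(C\cap[0;\frac12])$. Let $L_0(C)=0$ if $x\le\frac12$. Otherwise let $L_0(C)$ be the unique $\xi$ with $X(\xi,y)=x$. Then $L_0$ is a lower bound with $L_0\le p$. It is a continuous function of $(x,y)$ on a compact set, which proves 1.).

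In the rest of the proof, $C,C'$ are nested events, in either order, with coordinates $(x,y)$, $(x',y')$ and values $\xi=L_0(C)$, $\xi'=L_0(C')$. Note that $|y'-y|\le|x'-x|$. If $C\subseteq C'$ and $\xi>0$, then $X(\xi,y')\le x+\frac12(x'-x)\le x'$, so $\xi\le\xi'$. Thus $L_0$ is monotone.

*Step 3: the main estimate.* We claim that, if $0<\xi,\xi'<\frac12$,

$$|F(\xi',y')-F(\xi',y)|\le8\,(\xi'-\xi)^2. \tag{9}$$

If the left side is not zero, there is $y''$ between $y$ and $y'$ with $(\xi',y'')\in\Gamma$. Then $\mu(s,y'')\le(s-\xi')^2$ for all $s$, and hence

$$\begin{aligned}|y'-y|\le|X(\xi',y')-X(\xi,y)|&\le\tfrac12|y'-y|+|X(\xi',y'')-X(\xi,y'')|\\&\le\tfrac12|y'-y|+\tfrac13|\xi'-\xi|^3.\end{aligned}$$

So $|y'-y|\le|\xi'-\xi|^3$, and (8) gives (9).

*Step 4: the neighbourhood.* Let $\chi\ge0$ be smooth and zero outside $[\frac18;\frac38]$, with $\chi(\frac14)=1$. Put $H(\xi,y)=\chi(\xi)F(\xi,y)$. Then $|H(\xi',y')-H(\xi',y)|$ is at most a constant times $(\xi'-\xi)^2$. Indeed, this is trivial if $\chi(\xi')=0$ or $|\xi'-\xi|\ge\frac18$, and otherwise (9) applies. By Taylor's formula there is therefore a constant $M>0$ such that, for all nested $C,C'$,

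$$|H(\xi',y')-H(\xi,y)-\partial_\xi H(\xi,y)\,(\xi'-\xi)|\le M(\xi'-\xi)^2.$$

Define $L(C)=\xi^2+H(\xi,y)/M$ and $\lambda_C=2\xi+\partial_\xi H(\xi,y)/M$. Then

$$L(C')-L(C)\ge\lambda_C\,(L_0(C')-L_0(C))$$

for every subset or superset $C'$ of $C$. Applied at the middle event of a chain of three, this gives (2). Clearly $L\ge0$, and $L=L_0$ wherever $L_0\in\{0,1\}$. Moreover, (2) for $\emptyset\subseteq C\subseteq\Omega$ gives $L\le L_0$. So $L$ is a chainwise convex neighbourhood of $L_0$.

For $y=\frac14$ and for $y=\frac12$ there is an event with coordinates $(X(\frac14,y),y)$, because $\frac12<X(\frac14,y)\le\frac9{16}$. Both events have $L_0=\frac14$. Their values of $L$ differ by at least $(\frac14-\frac1{24})/M$, which proves 2.). □

## 6 Bi-elastic Neighbourhood Models

For the bi-elastic model it is convenient to work with the *loss* $d=L_0-L$. Using complements in its second half, condition (3) says exactly that for $C\subseteq C'$

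$$d(C')\,L_0(C)\le d(C)\,L_0(C')\quad\text{and}\quad d(C)\,(1-L_0(C'))\le d(C')\,(1-L_0(C)). \tag{10}$$

Taking $C'=\Omega$ shows that $d\ge0$. For a distortion, events with the same $L_0$ have the same loss. In the third class the following remains true.

**Theorem 5** ***(Rigidity up to a factor)*** *Let $L_0$ be atomless, let $L$ be a chainwise bi-elastic neighbourhood of it, and let $L_0(A)=L_0(B)=x$ with $0<x<1$. Put $\rho(x)=\max(1,\frac{1-x}x)$. Then we have:*

1. *If $L_0$ is an F-field, then $d(A)\le8\,\rho(x)\,d(B)$.*
2. *If $L_0$ is a CA-field, then $d(A)\le e^2\rho(x)\,d(B)$.*
3. *If $L_0$ is a K-function, then $d(A)\le e^2\,d(B)$.* □

**Proof.** Let $x\le y<1$ and let $\delta>0$ be small. By adding cells of a $\delta$-partition one at a time, we find $A'\supseteq A$ and $B'\supseteq B$ whose values of $L_0$ lie in $[y;y+\delta]$. If $y=x$, we take $A'=A$ and $B'=B$. Below, $o(1)$ refers to $\delta\to0$. By (10),

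$$d(A)\le\Big(\frac{1-x}{1-y}+o(1)\Big)d(A'),\qquad d(B')\le\Big(\frac yx+o(1)\Big)d(B). \tag{11}$$

For 1.) take $y=\max(x,\frac23)$. Since $L_0$ is a lower envelope of K-functions, $w:=L_0(A'\cap B')\ge2y-1>0$. Using (10) from $A'$ down to $A'\cap B'$, and from there up to $B'$, we get

$$d(A')\le\Big(\frac y{1-y}\cdot\frac{1-w}w+o(1)\Big)d(B')\le\Big(\frac{2y}{2y-1}+o(1)\Big)d(B').$$

Here $2y/(2y-1)\le4$. The two factors in (11) have the limiting product $2(1-x)/x$ if $x\le\frac23$, and $1$ otherwise. This proves 1.).

For 2.) and 3.) we take $\delta$-partitions of $A'\setminus B'$ and $B'\setminus A'$ and pass from $A'$ to $B'$ by the following rule. If the current event $C$ has $L_0(C)\le L_0(B')$ and a cell of $B'\setminus A'$ is missing, add the next one. Otherwise remove a cell of $A'\setminus B'$. Unless $C=B'$, such a cell exists, and $L_0(C)\ge L_0(B')$ when it is removed. Hence all values of $L_0$ on the path lie in $[y-\delta;y+2\delta]$.

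As in the proof of Theorem 3, the steps up have total size at most $m:=L_0(A'\cup B')-L_0(A')$. So the steps down have total size at most $m+\delta$. By (10), a step from $C$ to $\tilde C$ of size $s$ satisfies $d(C)\le d(\tilde C)\,e^{s/(1-y-2\delta)}$ if it goes up, and $d(C)\le d(\tilde C)\,e^{s/(y-\delta)}$ if it goes down. Thus

$$d(A')\le\exp\Big(\frac m{y(1-y)}+o(1)\Big)\,d(B').$$

For 2.) take $y=\max(x,\frac12)$. Then $m\le1-y$, so $m/(y(1-y))\le2$, and (11) contributes the factor $\rho(x)$. For 3.) take $y=x$ and use $m=L_0(B\setminus A)\le\min(x,1-x)$. □

For precise centres this places every model of the third class between two distortions.

**Corollary 2** *Let $L$ be a chainwise bi-elastic neighbourhood of an atomless K-function $p$. Then there is a bi-elastic distortion function $f$ with*

$$f\circ p\ \le\ L\ \le\ (1-e^{-2})\,p+e^{-2}\,f\circ p. \qquad\square$$

**Proof.** Put $f(x)=\inf\{L(A)\mid p(A)=x\}$. The two inequalities follow from Theorem 5, 3.), and from $L=p$ on events of probability 0 or 1. Let $0<x\le z\le1$. Every $B$ with $p(B)=z$ contains some $A$ with $p(A)=x$, so $f(x)/x\le L(A)/x\le L(B)/z$ by (3). Hence $f(x)/x\le f(z)/z$. Enlarging events instead shows in the same way that $(1-f(x))/(1-x)$ is increasing. □

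It remains to show that the bi-elastic model does not collapse, and that the constants above are the true ones.

**Theorem 6** ***(Optimality of the constants)*** *Let $\Omega=[0;1]$ with its Borel sets, and $0<x\le\frac12$. In each of the following cases there are an atomless centre $L_0$ of the stated kind, a chainwise bi-elastic neighbourhood, and events $A,B$ with $L_0(A)=L_0(B)=x$ and $d(B)>0$, such that:*

1. *$L_0$ is an F-field and $d(A)=\kappa\,\rho(x)\,d(B)$, for any prescribed $1<\kappa<8$.*
2. *$L_0$ is a CA-field and $d(A)=e^2\rho(x)\,d(B)$.*
3. *$L_0$ is Lebesgue measure, $x=\frac12$, and $d(A)=e^2\,d(B)$.*

*In particular, $e^{-2}$ cannot be replaced by a larger constant in Corollary 2.* □

**Proof.** Write $\ell(t)=\ln\frac t{1-t}$. Let $L_0$ be monotone, and let $\varphi$ be a real function on the events $R$ with $0<U_0(R)<1$ such that

$$|\varphi(R')-\varphi(R)|\le\tfrac12\big(\ell(U_0(R'))-\ell(U_0(R))\big)\qquad\text{for }R\subseteq R'. \tag{12}$$

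For $\varepsilon>0$ define

$$d(C)=\min\Big(L_0(C),\ \varepsilon\sqrt{L_0(C)(1-L_0(C))}\;e^{\varphi(\neg C)}\Big),$$

with $d(C)=0$ if $L_0(C)\in\{0,1\}$. On the events with $0<L_0<1$, (12) shows that $d/L_0$ decreases and $d/(1-L_0)$ increases with $C$. For the other events (10) is trivial. So $L=L_0-d$ is a chainwise bi-elastic neighbourhood. If $L_0(A)=L_0(B)=x$ and $\varepsilon$ is small, then

$$d(A)/d(B)=\exp\big(\varphi(\neg A)-\varphi(\neg B)\big).$$

Let $p_1,p_2$ be the uniform distributions on the two halves of $\Omega$, and write $t_i=p_i(R)$. We specify $U_0(R)$ and $\varphi(R)$ as functions of $(t_1,t_2)$.

For 3.) take $U_0=\frac12(t_1+t_2)$ and $\varphi=t_1-t_2$. Then (12) holds because $\ell'\ge4$. On the two halves of $\Omega$ the values of $\varphi$ are $1$ and $-1$.

For 2.) take $U_0=\min(1,t_1+t_2)$. Then $L_0=(2p-1)_+$ with $p$ Lebesgue measure, a pseudo-capacity and hence 2-monotone. Put $\varphi=\psi(t_1)-\psi(t_2)$, where $\psi(t)=2t$ for $t\le\frac12$ and $\psi(t)=1+\frac12\ell(t)$ for $t\ge\frac12$. Since $\psi'(t_i)\le\frac12\ell'(t_1+t_2)$, (12) holds. At $(1-x,0)$ and $(0,1-x)$ the values of $\varphi$ differ by $2+\ell(1-x)$, as required.

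For 1.) put $c=1/(\kappa+1)$ and $Q=[c;1]^2$. Define $\Phi$ on $[0;1]^2$ by

$$\Phi(\alpha,\beta)=\frac{\kappa\alpha\beta}{(1-\alpha)(1-\beta)+\kappa\alpha\beta}\ \text{ on }Q,\qquad \Phi(\alpha,\beta)=\max(\alpha,\beta)\ \text{ elsewhere.}$$

The two formulas agree on the edges $\alpha=c$ and $\beta=c$ of $Q$. So $\Phi$ is increasing in both arguments, $\Phi\ge\max(\alpha,\beta)$, and $\Phi$ is Lipschitz in each argument with some constant $\Lambda$.

On $Q$ we have $\Phi<\alpha+\beta$. With $\gamma=1-\alpha-\beta$, this inequality reads

$$\kappa\,\alpha\beta\gamma<(\alpha+\beta)(\beta+\gamma)(\gamma+\alpha).$$

It is clear for $\gamma\le0$. For $\gamma>0$ the right side is at least $8\alpha\beta\gamma$ by the inequality of the arithmetic and geometric means. By compactness there is $0<\eta<1$ with $\Phi\le(1-\eta)(\alpha+\beta)$ on $Q$. We put

$$\theta=\min\Big(\frac12,\frac{c\,\eta^2}{2\Lambda}\Big),\qquad \alpha=t_1^\theta,\qquad\beta=t_2^\theta,\qquad U_0(R)=u(t_1,t_2):=\Phi(\alpha,\beta).$$

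This centre is atomless, since $u$ is continuous and $u(0,0)=0$.

*The function $\varphi$.* Let $\sigma(\alpha)=(\ell(\alpha)+\ln\kappa)_+$, with $\sigma(0)=0$, and put $\varphi=\frac12(\sigma(\alpha)-\sigma(\beta))$. If $0<U_0(R)<1$, then both on and off $Q$

$$\sigma(\alpha)+\sigma(\beta)=(\ell(U_0(R))+\ln\kappa)_+.$$

As $\sigma$ is increasing, (12) follows. At $(\alpha,\beta)=(1-x,0)$ and $(0,1-x)$ the values of $\varphi$ differ by $\ell(1-x)+\ln\kappa$, as required.

*The F-property.* Given $R$, we need a K-function $q\le U_0$ with $q(R)=U_0(R)$. By symmetry let $t_1\ge t_2$. If $t_1\in\{0,1\}$, then $q=p_1$ will do, so let $0<t_1<1$. Put

$$(w_1,w_2)=\frac{\Phi(\alpha,\beta)}{\alpha+\beta}\,(\alpha,\beta)\ \text{ if }(\alpha,\beta)\in Q,\qquad (w_1,w_2)=(\alpha,0)\ \text{ otherwise.}$$

Then $w_1+w_2=U_0(R)$ and $w_1\ge\alpha/2$. On $Q$ both $w_i$ are at least $c/2$. We first show that

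$$w_1\lambda_1+w_2\lambda_2\le u(\lambda_1t_1,\lambda_2t_2)\qquad\text{for }\lambda_1,\lambda_2\in[0;1]. \tag{13}$$

The right side is at least $\max(\alpha\lambda_1^\theta,\beta\lambda_2^\theta)$, which settles the case $(\alpha,\beta)\notin Q$. On $Q$, suppose first that $\lambda_2\le\eta^2$. Then $\lambda_2^{1-\theta}\le\eta$, so the left side is at most $(1-\eta)\alpha\lambda_1^\theta+\eta\beta\lambda_2^\theta$, and (13) holds. The case $\lambda_1\le\eta^2$ is symmetric. If both $\lambda_i$ exceed $\eta^2$, then $1-\lambda_i^\theta\le\theta\ln(1/\lambda_i)\le\theta(1-\lambda_i)/\eta^2$. Hence

$$u(t_1,t_2)-u(\lambda_1t_1,\lambda_2t_2)\le\frac{\Lambda\theta}{\eta^2}\sum_i(1-\lambda_i)\le\sum_iw_i(1-\lambda_i),$$

which is (13) again.

Now define

$$q=w_1\,p_1(.\mid R)+w_2\,p_2(.\mid R)+(1-U_0(R))\,p_1(.\mid\neg R),$$

omitting the middle term if $w_2=0$. Then $q$ is a K-function with $q(R)=U_0(R)$. For an event $S$ put $\lambda_i=p_i(S\mid R)$, with $\lambda_2=0$ if $t_2=0$, and $\tau=p_1(S\mid\neg R)$. To obtain $q(S)\le U_0(S)$ it suffices to prove

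$$w_1\lambda_1+w_2\lambda_2+(1-U_0(R))\,\tau\le u\big(\lambda_1t_1+\tau(1-t_1),\ \lambda_2t_2\big). \tag{14}$$

By the concavity of $t\mapsto t^\theta$,

$$\frac{1-U_0(R)}{1-t_1}\le\frac{1-t_1^\theta}{1-t_1}\le\theta\,t_1^{\theta-1}\le\frac{w_1}{t_1}.$$

So raising $\lambda_1$ and lowering $\tau$, with $\lambda_1t_1+\tau(1-t_1)$ fixed, does not decrease the left side of (14). We may therefore assume $\tau=0$ or $\lambda_1=1$. For $\tau=0$, (14) is (13).

For $\lambda_1=1$ consider $v(s)=u(s,\lambda_2t_2)$ on $[t_1;1]$. Since $s\ge\lambda_2t_2$ there, we have $v(s)=\nu s^\theta/(1-s^\theta+\nu s^\theta)$ with a constant $\nu\ge1$. Thus $v$ is concave and $v(1)=1$. By (13) and $v(t_1)\le U_0(R)$, the left side of (14) is at most

$$v(t_1)+(1-v(t_1))\,\tau\le v(t_1+\tau(1-t_1)).$$

This proves (14), so $L_0$ is an F-field.

Finally, if Corollary 2 holds with a constant $c'>0$ in place of $e^{-2}$, then $c'd(A)\le c'(x-f(x))\le d(B)$ whenever $p(A)=p(B)=x$. By 3.), $c'\le e^{-2}$. □

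## 7 Concluding Remarks

For atomless centres the two halves of Wallner's third class play different roles. Its convex half characterizes the convex distortions of an F-field or a CA-field: the dependence of $L$ on $L_0$ alone, which is built into (1), is a consequence of inequalities between nested events. Its bi-elastic half contains new models. They can treat two equally probable events differently, and (12) is a simple way to construct them. Around an atomless precise centre, however, the losses on such events can never differ by more than the factor $e^2\approx7.39$.

Two quantitative points are not settled here. First, we do not know whether the bound for F-fields in Theorem 2 can be made independent of $n$. The factor $1+\ln n$ comes from the steps down, which coherence does not control as it controls the steps up. Secondly, Theorem 5 is shown to be optimal for $x\le\frac12$ in parts 1.) and 2.), and for $x=\frac12$ in part 3.). We have not determined the best factors at the remaining levels.
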